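\documentclass[11pt, reqno]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\setlist{leftmargin=2em}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dual}{(\calC^\alpha)^*}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dive}{div}

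\title[Excess cost and weak approximation rates]{Excess cost and weak approximation rates in semidiscrete optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In semidiscrete optimal transport, the error of the entropic map in the dual Lipschitz norm is known to be almost as small as the excess transport cost. We ask for which other approximations the excess cost controls this error. For every separable convex regularizer, including all $f$-divergences, we prove that the two quantities are comparable, with constants that do not depend on the regularizer, and we express their common order as a one-dimensional integral. For general convex regularizers, and for all couplings whose barycentric projection is a gradient, the answer depends on the Laguerre diagram. The linear bound holds if and only if the diagram is simple, as it is for almost every choice of masses. We determine the optimal modulus for every diagram; its exponent can drop to $2/3$ but no lower. The results extend to dual H\"older norms. They show that the expected minibatch plan with batch size $n$ has $1$-Wasserstein error of exact order $1/n$, and they characterize the separable regularizers under which the empirical map keeps the first-order expansion of the empirical Brenier map.
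\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}
Let $P$ be an absolutely continuous distribution on a compact convex subset of $\R^d$, and let $Q$ be supported on finitely many points $y_1,\dots,y_N$. Over the set $\Pi(P,Q)$ of their couplings, the problem
\begin{equation}
W_2^2(P,Q)=\inf_{\pi\in\Pi(P,Q)}\int\|x-y\|^2\,d\pi(x,y)
\label{eq:OT}
\end{equation}
has a unique solution $\pi^0$, which is carried by the graph of the \emph{Brenier map} $T^0$ \cite{Bre91}. Numerical schemes typically return some other coupling $\pi$, obtained by adding an entropic or quadratic penalty \cite{Cut13,BSR18} or by averaging optimal matchings of small batches \cite{FZFGC20}. The role of $T^0$ is then played by the \emph{barycentric projection} $T^\pi(x)=\E_\pi[Y\mid X=x]$.

For the entropic penalty with parameter $\varepsilon$, the $L^2(P)$ error of this map is of order $\sqrt\varepsilon$ \cite{PDNW23}. Sadhu, Goldfeld, and Kato \cite{SGK24a} found that the error is far smaller in a weak sense: in the dual Lipschitz norm it is $O(\varepsilon^2\log^3(1/\varepsilon))$. To see that this is nearly optimal, they tested against the identity field, which returns half of the excess cost,
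\begin{equation}
\Delta(\pi)=\langle\mathrm{id},T^0-T^\pi\rangle_{L^2(P)}=\frac12\Big(\int\|x-y\|^2\,d\pi-W_2^2(P,Q)\Big),
\label{eq:excess}
\end{equation}
a quantity of order $\varepsilon^2$ by \cite{ANWS22}. Thus a single test function does about as well as the whole Lipschitz ball. This paper asks whether that is a feature of entropy or a general principle. \emph{For which couplings is the identity the worst Lipschitz test function, up to a constant?} In other words, when do we have
\begin{equation}
\|T^\pi-T^0\|_{(\calC^1)^*}\lesssim\Delta(\pi)\,?
\label{eq:question}
\end{equation}
Some restriction is needed, since for $d\ge2$ the left-hand side can be of order $\sqrt{\Delta(\pi)}$. We give two answers.

The first concerns penalties of the form $\sum_j\int R_j(p_j(x))\,dP(x)$, where $p_j(x)=\pi(Y=y_j\mid X=x)$ and each $R_j$ is convex. If $P$ has a positive Lipschitz density on its support, then every solution of the penalized problem satisfies
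\[
\|T^\pi-T^0\|_{(\calC^1)^*}\asymp W_1(\pi,\pi^0)\asymp\Delta(\pi)\asymp\int_0^{1/2}1\wedge\max_j\big(R_j'(1-t)-R_j'(t)\big)^2\,dt .
\]
The constants do not depend on the $R_j$, which need not be smooth, strictly convex, or small.

The second concerns all couplings for which $T^\pi$ is a gradient. This class contains the solutions for nonseparable convex penalties, as well as the expected minibatch plans. Here \eqref{eq:question} holds throughout the class if and only if the Laguerre diagram of $T^0$ is \emph{simple}, a general position property that holds for almost every choice of the masses of $Q$. We also find the optimal replacement for \eqref{eq:question} on every diagram that is not simple. For example, if $P$ is uniform on a square and $Q$ is uniform on its corners, then the best possible bound is $\Delta(\pi)^{2/3}$, and no diagram is worse.

Both answers are proved for all dual H\"older norms. As applications, we obtain the exact weak rate of minibatch optimal transport and a central limit theorem for regularized empirical maps.

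\subsection{Literature review}
The closest work is \cite{SGK24a}, which bounds the error of the entropic map of \cite{PNW21} by $O(\varepsilon^{1+\alpha}\vee\varepsilon^2\log^3(1/\varepsilon))$ in the dual of $\calC^\alpha$. It builds on the analysis of the semidiscrete entropic cost and dual weights in \cite{ANWS22,Del22}. Bounds in $L^2(P)$ appear in \cite{PDNW23,DNWP24}. All of these use the exponential form of the entropic coupling. Semidiscrete problems with $f$-divergence penalties were studied in \cite{TSK23}, with an emphasis on computation and on the link with the discrete choice models of \cite{NST09}. Rates for the optimal value under such penalties are given in \cite{EN22}, and exact asymptotics of the value for power penalties and absolutely continuous marginals in \cite{CGN26}.

Bounds on the distance to the optimizer in terms of the excess cost are well known in strong norms. When $T^0$ is Lipschitz, the $L^2(P)$ error is $O(\sqrt{\Delta(\pi)})$ \cite{LN21,CPT23}; see \cite{For26} for recent work on coercivity. We are not aware of an earlier bound of the linear type \eqref{eq:question}, or of one whose exponent depends on the combinatorics of the Laguerre diagram.

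For the expected minibatch plan $\bar\pi_n$ with a Gaussian input and a finite output, \cite{BDN26} proved that the excess cost is $O(n^{-1})$ and that $W_2^2(\bar\pi_n,\pi^0)=O(n^{-1/2})$. For a class of smooth log-concave inputs on $\R^d$, \cite{Jeo26} found the limit of $n^{3/2}W_2^2(\bar\pi_n,\pi^0)$ and showed that the batch dual weights have bias $O(n^{-1}\log n)$. Central limit theorems in dual H\"older spaces were obtained in \cite{SGK24b} for the empirical Brenier map and in \cite{SGK24a} for its entropic version.

\subsection{Organization}
Section~\ref{sec:background} introduces the classes of couplings under study. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\subsection{Notation}
We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $a_+=a\vee0$, and $[N]=\{1,\dots,N\}$. The probability simplex in $\R^N$ is $\Sigma_N$, with vertices $e_1,\dots,e_N$, and $\osc(b)=\max_jb_j-\min_jb_j$ for $b\in\R^N$. The Euclidean norm is $\|\cdot\|$, closed balls are $B(x,r)$, Lebesgue measure is $|\cdot|$, and $\calH^{d-1}$ is the $(d-1)$-dimensional Hausdorff measure.

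\section{Background}
\label{sec:background}

\subsection{Optimal transport}
Let $\calX$ be the support of $P$, let $\calY=\{y_1,\dots,y_N\}$ with $N\ge2$ be the support of $Q$, and put $q_j=Q(\{y_j\})$. By duality (see, e.g., \cite{KMT19}), there is a vector $z^0\in\R^N$ with the following property. Define
\[
\ell_j(x)=\langle x,y_j\rangle-z_j^0,\qquad\phi^0=\max_j\ell_j,\qquad D_j=\phi^0-\ell_j\ge0 .
\]
Then the \emph{Laguerre cells} $C_j=\{x\in\calX:D_j(x)=0\}$ satisfy $P(C_j)=q_j$, and $T^0=\nabla\phi^0=y_j$ a.e.\ on $C_j$. We call $D_j(x)$ the \emph{slack} of $y_j$ at $x$, and we write $F_{ij}=C_i\cap C_j$.

A \emph{plan} is a measure $\pi(dx,\{y_j\})=p_j(x)P(dx)$ on $\calX\times\calY$, where the kernel $p:\calX\to\Sigma_N$ is measurable. Its second marginal has masses $q^\pi=\int p\,dP$, and we reserve the word \emph{coupling} for plans with $q^\pi=q$. For any plan, set
\[
T^\pi=\sum_jp_jy_j,\qquad\Delta_\beta(\pi)=\sum_j\int D_j^\beta\,p_j\,dP\quad(0<\beta\le1),\qquad\Delta(\pi)=\Delta_1(\pi).
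\]
For couplings, this agrees with \eqref{eq:excess}. We say that a plan is \emph{conservative} if $T^\pi=\nabla u$ a.e.\ for some Lipschitz function $u$ on $\calX$. The function $u$ is not required to be convex.

\subsection{Regularized optimal transport}
A \emph{regularizer} is a lower semicontinuous convex function $R:\Sigma_N\to\R\cup\{\infty\}$ that is finite on the relative interior of $\Sigma_N$. The corresponding problem is
\begin{equation}
\sup_{\pi\in\Pi(P,Q)}\int\langle x,y\rangle\,d\pi(x,y)-\int R(p(x))\,dP(x).
\label{eq:ROT}
\end{equation}
Solutions exist by weak compactness, and we do not need them to be unique. The optimal value is a concave function of the mass vector and is finite on the relative interior of $\Sigma_N$, so it has a supergradient $z$ at $q$. Every solution therefore maximizes the objective minus $\langle z,q^\pi\rangle$ over all plans. This last problem decouples over $x$, so that
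\begin{equation}
p(x)\in\operatorname*{argmax}_{p\in\Sigma_N}\Big\{\sum_jp_j\big(\langle x,y_j\rangle-z_j\big)-R(p)\Big\}\quad\text{for a.e.\ }x\in\calX .
\label{eq:pointwise}
\end{equation}
The maximum in \eqref{eq:pointwise} is a convex Lipschitz function of $x$, and $T^\pi(x)$ is a subgradient of it. Hence \emph{every solution of \eqref{eq:ROT} is conservative}.

We call $R$ \emph{separable} if $R(p)=\sum_jR_j(p_j)$, where each $R_j$ is convex and lower semicontinuous on $[0,1]$ and finite on $(0,1)$. The penalty $\varepsilon D_f(\pi\|P\otimes Q)$, for an $f$-divergence $D_f$, corresponds to $R_j(s)=\varepsilon q_jf(s/q_j)$. With $R_j'$ denoting the right derivative, define
\[
\gamma_R(t)=\max_j\big(R_j'(1-t)-R_j'(t)\big),\qquad\Gamma_\beta(R)=\int_0^{1/2}\big(\gamma_R(t)\wedge1\big)^{1+\beta}\,dt .
\]

\section{Main results}
\label{sec:main}

Fix $\alpha\in(0,1]$, and let $\|\cdot\|_{\calC^\alpha}$ be the sum of the supremum norm and the $\alpha$-H\"older seminorm on $\calX$. For a signed measure $\nu$ on $\calX\times\calY$, define
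\[
\|\nu\|_\alpha=\sup_{\max_j\|f(\cdot,y_j)\|_{\calC^\alpha}\le1}\int f\,d\nu,\qquad[\nu]_\alpha=\sup_{\|\varphi\|_{\calC^\alpha}\le1}\int\langle\varphi(x),y\rangle\,d\nu(x,y),
\]
where $f$ is real-valued and $\varphi$ takes values in $\R^d$. Then $[\nu]_\alpha\le\max_j\|y_j\|\,\|\nu\|_\alpha$. The quantity $[\pi-\pi^0]_\alpha$ is the dual norm $\|T^\pi-T^0\|_{\dual}$ used in \cite{SGK24a}. By Kantorovich--Rubinstein duality, $\|\pi-\pi^0\|_1$ is comparable to the $1$-Wasserstein distance $W_1(\pi,\pi^0)$.

\begin{assumption}[Marginals]
\label{asp}
(i) The set $\calX$ is compact and convex with nonempty interior, and the density $\rho$ of $P$ is positive and $\alpha$-H\"older on $\calX$. (ii) All masses $q_j$ are at least $c_0>0$.
\end{assumption}

Constants implicit in $\lesssim$ and $\asymp$ depend only on $\alpha,\calX,\rho,\calY$, and $c_0$. Those in $\lesssim_Q$ and $\asymp_Q$ may also depend on $q$. They never depend on the plan or on the regularizer.

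\begin{theorem}[Exact rates for separable regularizers]
\label{thm:separable}
Under Assumption~\ref{asp}, for every separable regularizer $R$ and every solution $\pi$ of \eqref{eq:ROT},
\[
\|T^\pi-T^0\|_{\dual}\asymp\|\pi-\pi^0\|_\alpha\asymp\Delta_\alpha(\pi)\asymp\Gamma_\alpha(R).
\]
\end{theorem}

\begin{remark}[$f$-divergences]
Consider the penalty $\varepsilon D_f$ as $\varepsilon\downarrow0$. By monotone convergence, the error is $O(\varepsilon^{1+\alpha})$ if and only if $|f'|^{1+\alpha}$ is integrable near $0$. For the Tsallis family $f(s)=(s^\tau-s)/(\tau-1)$ with $\tau>0$, Theorem~\ref{thm:separable} gives
\[
\|T^\pi-T^0\|_{\dual}\asymp
\begin{cases}
\varepsilon^{1+\alpha},&\tau>\alpha/(1+\alpha),\\
\varepsilon^{1+\alpha}\log(1/\varepsilon),&\tau=\alpha/(1+\alpha),\\
\varepsilon^{1/(1-\tau)},&\tau<\alpha/(1+\alpha),
\end{cases}
\]
where the constants now also depend on $\tau$. The first case includes the quadratic penalty $\tau=2$. It also includes entropy, the limiting case $\tau=1$, for which $\gamma_R(t)=\varepsilon\log\frac{1-t}{t}$. In the dual Lipschitz norm, then, the logarithmic factor of \cite{SGK24a} is not needed for entropy, whereas a logarithm does appear for the Hellinger penalty $\tau=1/2$.
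\end{remark}

Beyond separable regularizers, the way in which the cells meet starts to matter. For a nonempty $S\subset[N]$, let
\[
\calF_S=\{x\in\R^d:\ell_i(x)=\ell_j(x)\text{ for all }i,j\in S\},\qquad D_S=\max_{j\in S}D_j .
\]
We call $S$ \emph{transversal} if the points $(y_j)_{j\in S}$ are affinely independent and $\calF_S$ meets the interior of $\calX$. Nonempty subsets of transversal sets are transversal. The Laguerre diagram is \emph{simple} if $\{j:x\in C_j\}$ is transversal for every $x\in\calX$. In the plane, this says that no four cells share a point and no three cells share a point of $\partial\calX$. To quantify the failure of simplicity, set
\[
\kappa(x)=\min_{S\text{ not transversal}}D_S(x),\qquad V(r)=P(\kappa\le r),\qquad\Omega(t)=\inf_{0<r\le1}\Big\{\frac tr+V(r)\Big\},
\]
with $\min\varnothing=\infty$. The diagram is simple exactly when $\kappa>0$ on $\calX$.

\begin{theorem}[Optimal modulus for conservative couplings]
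\label{thm:modulus}
Under Assumption~\ref{asp}, the following hold for $t\in(0,1]$.
\begin{enumerate}
\item[(i)] We have
\[
\sup\big\{\|T^\pi-T^0\|_{\dual}:\pi\in\Pi(P,Q)\text{ conservative},\ \Delta(\pi)\le t\big\}\asymp_Qt^{(1+\alpha)/2}+\Omega(t).
\]
This remains true if the norm is replaced by $\|\pi-\pi^0\|_\alpha$, or if the supremum is restricted to couplings that solve \eqref{eq:ROT} for some regularizer.
\item[(ii)] If the diagram is simple, then $\Omega(t)\asymp_Qt$, and $\|\pi-\pi^0\|_\alpha\asymp_Q\Delta_\alpha(\pi)$ for every conservative coupling. Otherwise, $t^{d/(d+1)}\lesssim\Omega(t)\lesssim t^{2/3}$.
\item[(iii)] For fixed $P$ and $\calY$, the diagram is simple for almost every $q\in\Sigma_N$.
\end{enumerate}
\end{theorem}

Taking $\alpha=1$, we see that \eqref{eq:question} holds with one constant for all conservative couplings of $P$ and $Q$ if and only if the diagram is simple.

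\begin{remark}[Examples]
Let $P$ be uniform on $[-1,1]^d$ with $d\ge2$. If $Q$ is uniform on $\{-1,1\}^d$, then $z^0=0$. Whenever two coordinates of $x$ are at most $r/4$ in absolute value, four coplanar atoms have slack at most $r$. Hence $V(r)\gtrsim r^2$ and $\Omega(t)\asymp t^{2/3}$. Suppose instead that $Q$ is uniform on the first $k$ coordinate vectors and their negatives, where $2\le k\le d$. A set of atoms then fails to be transversal exactly when it contains two antipodal pairs. So $\kappa(x)\asymp|x_1|\vee\dots\vee|x_k|$ and $\Omega(t)\asymp t^{k/(k+1)}$. Both bounds in part (ii) are therefore attained.
\end{remark}

\begin{remark}[The gradient condition cannot be dropped]
Let $d\ge2$, and choose two separated discs inside a facet $F_{ij}$. Erect a cylinder of height of order $\sqrt t$ in $C_i$ over the first disc, and a cylinder of equal mass in $C_j$ over the second. Exchanging the labels $i$ and $j$ on these cylinders gives a coupling with $\Delta(\pi)\asymp_Qt$. A fixed smooth field supported near the first disc detects an error of order $\sqrt t$.
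\end{remark}

The couplings that are extremal on a nonsimple diagram spend their excess cost near a set of codimension at least two. This is ruled out by a bound on the kernel that is uniform in $x$. We call a nonincreasing function $\Lambda:(0,\infty)\to[0,1]$ an \emph{envelope} of a plan if $p_j(x)\le\Lambda(D_j(x))$ for every $j$ and a.e.\ $x\in\calX\setminus C_j$.

\begin{theorem}[Rates from an envelope]
\label{thm:envelope}
Under Assumption~\ref{asp}, every conservative coupling $\pi$ with envelope $\Lambda$ satisfies
\[
\|\pi-\pi^0\|_\alpha\lesssim\int_0^\infty s^\alpha\Lambda(s)\,ds .
\]
\end{theorem}

We apply this to minibatch transport. Draw $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ independently, and let the permutation $\varsigma$ maximize $\sum_i\langle X_i,Y_{\varsigma(i)}\rangle$. The \emph{expected minibatch plan} $\bar\pi_n$ is the law of $(X_1,Y_{\varsigma(1)})$.

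\begin{corollary}[Minibatch optimal transport]
\label{cor:minibatch}
Under Assumption~\ref{asp}, $\|\bar\pi_n-\pi^0\|_\alpha\asymp n^{-(1+\alpha)/2}$ for all $n\ge1$. In particular, if $\rho$ is Lipschitz, then
\[
W_1(\bar\pi_n,\pi^0)\asymp\|T^{\bar\pi_n}-T^0\|_{(\calC^1)^*}\asymp n^{-1}.
\]
\end{corollary}

Our last result is statistical, and it involves the first-order response of $\pi^0$ to a change of the masses. For $c\in\R^N$, define a signed measure $\sigma_c$ on $\calX\times\calY$ by
\[
\int f\,d\sigma_c=\sum_{i<j}\frac{c_j-c_i}{\|y_j-y_i\|}\int_{F_{ij}}\big(f(x,y_j)-f(x,y_i)\big)\rho(x)\,d\calH^{d-1}(x).
\]
Its first marginal is zero. Its second marginal is $Lc$, where $L$ is the graph Laplacian with edge weights $\|y_j-y_i\|^{-1}\int_{F_{ij}}\rho\,d\calH^{d-1}$, familiar from \cite{KMT19}. The kernel of $L$ consists of the constant vectors (see \eqref{eq:L} below). For $h\in\R^N$ with $\sum_jh_j=0$, we may thus put $\calL h=\sigma_c$, where $Lc=h$. We also regard $\calL h$ as the element $\varphi\mapsto\int\langle\varphi(x),y\rangle\,d\sigma_c$ of $\dual$.

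Suppose that $P$ is known, and let $\hat q_n$ be the vector of frequencies in an i.i.d.\ sample of size $n$ from $Q$. Let $R_n$ be separable regularizers, possibly depending on the data. Let $\hat T_n$ be the barycentric projection of a measurably chosen solution of \eqref{eq:ROT} with masses $\hat q_n$ and regularizer $R_n$. It may be defined arbitrarily when some atom is unobserved.

\begin{corollary}[Asymptotic linearity and central limit theorem]
\label{cor:clt}
Under Assumption~\ref{asp}, the expansion
\[
\big\|\hat T_n-T^0-\calL(\hat q_n-q)\big\|_{\dual}=o_{\mathbb P}(n^{-1/2})
\]
holds if and only if $\Gamma_\alpha(R_n)=o_{\mathbb P}(n^{-1/2})$. In that case, $\sqrt n(\hat T_n-T^0)\stackrel{d}{\to}\calL Z$ in $\dual$, where $Z\sim N(0,\operatorname{diag}(q)-qq^\intercal)$.
\end{corollary}

\begin{remark}[Comparison with \cite{SGK24a,SGK24b}]
The choice $R_n=0$ gives the empirical Brenier map, so $\calL Z$ is the Gaussian limit found in \cite{SGK24b}. For entropy, the condition reads $\varepsilon_n=o(n^{-1/(2+2\alpha)})$. Corollary~2 of \cite{SGK24a} asks in addition that $\varepsilon_n=o(n^{-1/4}\log^{-3/2}n)$, that $\rho$ be Lipschitz, and that $\calX$ either be a polytope or have a boundary meeting every hyperplane in an $\calH^{d-1}$-null set.
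\end{remark}

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminaries}
Level sets and integrals are taken within $\calX$ unless stated otherwise. The letter $K$ denotes a constant that may change from line to line and has the same dependence as the surrounding implicit constants. The exponent $\beta$ ranges over $\{\alpha,1\}$, and $\bar D=\max_j\max_\calX D_j\lesssim1$.

The smallest slack at any point is $0$. Let $G(x)$ and $H(x)$ be the second and third smallest, with $H=\infty$ if $N=2$. The function $G$ is Lipschitz. On $C_i$ it equals $\min_{j\ne i}(\ell_i-\ell_j)$, so it is concave there and positive in the interior. For $b\in\R^N$, let $C_j^b$ be the set on which $\ell_j-b_j=\max_k(\ell_k-b_k)$, and put $m(b)=(P(C_j^b))_{j\in[N]}$.

\begin{lemma}
\label{lem:geometry}
Under Assumption~\ref{asp}, the following hold.
\begin{enumerate}
\item[(i)] There are $\delta\gtrsim1$, points $x_i$, a connected graph $\calE$ on $[N]$, and points $x_{kl}=x_{lk}\in F_{kl}$ for $\{k,l\}\in\calE$, with these properties. First, $B(x_i,\delta)\subset C_i$ and $G(x_i)\ge\delta$. Second, $B_{kl}\coloneqq B(x_{kl},\delta)\subset\calX$, and $D_j\ge\delta+|\ell_k-\ell_l|$ on $B_{kl}$ for all $j\ne k,l$.
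\item[(ii)] For $r>0$, we have $|\{G\le r\}|\lesssim r$ and $|\{H\le r\}|\lesssim r^2$. The sets $\{H=0\}$ and $F_{ij}\cap\partial\calX$ are $\calH^{d-1}$-null. Each hyperplane $\calF_{\{i,j\}}$ contains a point of $\calX$ at distance at least $\delta$ from $\partial\calX$.
\item[(iii)] For a nonempty proper subset $A\subset[N]$ and $s>0$, the set $U_A(s)=\{\min_{l\in A}D_l<s\}$ satisfies $P(U_A(s))-\sum_{l\in A}q_l\gtrsim s\wedge1$. If $\osc(b)\ge Ns$, then for some such $A$ the set $U_A(s)$ is disjoint from every $C_j^b$ with $j\notin A$. Consequently,
\[
\|m(b)-q\|\gtrsim\osc(b)\wedge1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i). Choose $x_i$ in the interior of $C_i$. Suppose that three distinct atoms are collinear, say $y_k=(1-t)y_i+ty_j$ with $0<t<1$. Then $\ell_k-(1-t)\ell_i-t\ell_j$ is constant, and its value at $x_k$ is at least $G(x_k)$. Hence
\begin{equation}
D_i\vee D_j\ge G(x_k)>0\quad\text{everywhere}.
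\label{eq:collinear}
\end{equation}
It follows that $\{H=0\}$ lies in finitely many affine subspaces of dimension $d-2$. A generic segment joining interior points of two cells avoids these subspaces. So the pairs $\{k,l\}$ for which some interior point $x_{kl}$ of $\calX$ lies in $C_k$, in $C_l$, and in no other cell form a connected graph. This proves (i) with some $\delta>0$ depending on $z^0$.

For weights near $z^0$, we keep the graph and the points $x_i$, and we project each $x_{kl}$ onto the displaced hyperplane. This shows that $\delta$ can be chosen locally uniformly. Modulo constants, the weights whose cells all have mass at least $c_0$ form a compact set, so $\delta\gtrsim1$.

(ii). The set $\{G\le r\}$ is covered by the slabs $\{|\ell_i-\ell_j|\le r\}$. For three noncollinear atoms, $\{D_{\{i,j,k\}}\le r\}$ lies in the intersection of two such slabs with independent normals. For collinear atoms, it is empty when $r<\delta$, by \eqref{eq:collinear}. This gives the volume bounds, and $\{H=0\}$ was treated above. The hyperplane $\calF_{\{i,j\}}$ crosses the segment $[x_i,x_j]$, whose points are at distance at least $\delta$ from $\partial\calX$. In particular, it meets $\partial\calX$ only in the relative boundary of a convex section of $\calX$, which is $\calH^{d-1}$-null.

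(iii). Take an edge $\{k,l\}\in\calE$ with $l\in A$ and $k\notin A$. The set $U_A(s)$ contains every $C_j$ with $j\in A$. It also contains $B_{kl}\cap C_k\cap\{\ell_k-\ell_l<s\}$, which has mass $\gtrsim s\wedge1$. Next, if $\osc(b)\ge Ns$, then the ordered entries of $b$ have a gap of length at least $s$. Let $A$ index the entries below the gap. If $l\in A$, $D_l(x)<s$, and $j\notin A$, then
\[
\ell_l(x)-b_l>\phi^0(x)-s-b_l\ge\ell_j(x)-b_j ,
\]
so $x\notin C_j^b$. Thus $\sum_{l\in A}m_l(b)\ge P(U_A(s))$, and the last claim follows with $s=\osc(b)/N$.
\end{proof}

We record some consequences. For $\{k,l\}\in\calE$, let $\psi_{kl}(x)=(1-\|x-x_{kl}\|/\delta)_+$, a bump function supported on $B_{kl}$. Part (i) of the lemma gives
\begin{equation}
\langle c,Lc\rangle\gtrsim\osc(c)^2,\qquad\text{and hence}\qquad\|\calL h\|_\alpha\lesssim\|h\| .
\label{eq:L}
\end{equation}
By part (ii), all singletons and pairs are transversal. So $\kappa\ge H$ and
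\begin{equation}
V(r)\lesssim r^2 .
\label{eq:V}
\end{equation}
For any plan, splitting $\calX$ at $G=r$ bounds $\sum_j\int|p_j-\ind_{C_j}|\,dx$ by $K(r+r^{-\beta}\Delta_\beta)$. We optimize over $r$ and then apply H\"older's inequality to get
\begin{equation}
\sum_j\int|p_j-\ind_{C_j}|\,dx\lesssim\Delta_\beta^{1/(1+\beta)},\qquad\Delta\lesssim\Delta_\alpha\lesssim\Delta^{(1+\alpha)/2}.
\label{eq:L1}
\end{equation}
If the plan has envelope $\Lambda$, then slicing $C_i$ along the level sets of $D_j=\ell_i-\ell_j$ gives
\begin{equation}
\Delta_\beta\lesssim\int_0^\infty s^\beta\Lambda(s)\,ds .
\label{eq:coarea}
\end{equation}

Finally, we attach to each plan the \emph{residual}
\[
\nu_\pi=\pi-\pi^0-\calL(q^\pi-q),
\]
which is $\pi-\pi^0$ for a coupling. Both of its marginals vanish. The function $f(x,y_j)=D_j(x)^\beta$ integrates to zero against $\pi^0$ and against every $\sigma_c$, so $\int f\,d\nu_\pi=\Delta_\beta$. Since $\langle x,y_j\rangle=\phi^0(x)+z_j^0-D_j(x)$, we also have $\int\langle x,y\rangle\,d\nu_\pi=-\Delta$. Therefore
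\begin{equation}
\|\nu_\pi\|_\alpha\gtrsim\Delta_\alpha,\qquad[\nu_\pi]_\alpha\gtrsim\Delta .
\label{eq:lower}
\end{equation}

\subsection{An estimate for conservative plans}
All of our upper bounds come from the next lemma. The idea is that $u-\phi^0$ is close to a constant $c_i$ on each cell $C_i$. In a weak sense, the plan then differs from $\pi^0$ only by parallel shifts of the facets, and these shifts are fixed by the second marginal.

\begin{lemma}
\label{lem:key}
Under Assumption~\ref{asp}, let $\pi$ be a conservative plan.
\begin{enumerate}
\item[(a)] If $\Lambda$ is an envelope of $\pi$ and $J=\int_0^\infty s\Lambda(s)\,ds$, then $\|\nu_\pi\|_\alpha\lesssim\Delta_\alpha(\pi)+J$.
\item[(b)] In all cases, $\|\nu_\pi\|_\alpha\lesssim_Q\Delta_\alpha(\pi)+\Omega(\Delta(\pi))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $T^\pi=\nabla u$ and $w=u-\phi^0$. Almost everywhere on $C_i$,
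\begin{equation}
\nabla w=\sum_jp_j(y_j-y_i),\qquad\text{so that}\qquad\|\nabla w\|\lesssim\sum_{j\ne i}p_j .
\label{eq:gradw}
\end{equation}
Since $G\le D_j$ on $C_i$ for $j\ne i$, we have $\int G^\beta\|\nabla w\|\,dx\lesssim\Delta_\beta$.

\medskip
\textbf{Step 1} (The potential is nearly constant on each cell). For $x\in C_i$, put $x^t=(1-t)x+tx_i$, and let $C_i'=\{x^{1/4}:x\in C_i\}$. By concavity, $G\ge\delta/4$ on $C_i'$. Let $c_i$ be the Lebesgue average of $w$ over $C_i'$, and set $v=w-c_i$ on $C_i$. We claim that
\begin{equation}
\int G^{\beta-1}|v|\,dx\lesssim\Delta_\beta .
\label{eq:hardy}
\end{equation}
This is a weighted Poincar\'e inequality of the type in \cite{BS88}, and we give a direct proof. Integrating $\nabla w$ from $x$ to $x^t$ and averaging over $t\in[1/4,1/2]$, we get, for a.e.\ $x\in C_i$,
\begin{equation}
|v(x)|\lesssim\int_0^{1/2}W(x^t)\,dt,\qquad W=\|\nabla w\|+|v|\ind_{C_i'} .
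\label{eq:ray}
\end{equation}
Multiply by $G(x)^{\beta-1}$, integrate over $C_i$, and substitute $x'=x^t$, that is, $x=x(t)\coloneqq x_i+(x'-x_i)/(1-t)$. The Jacobian is at most $2^d$. For fixed $x'\in C_i$, let $t_*$ be the largest $t\in[0,1/2]$ with $x(t)\in C_i$. Concavity of $G$ on the segment from $x_i$ to $x(t_*)$ gives $G(x(t))\ge(t_*-t)\delta$ for $0\le t\le t_*$. In particular, $G(x')\ge t_*\delta$. Hence
\[
\int_0^{t_*}G(x(t))^{\beta-1}\,dt\lesssim t_*^\beta\lesssim G(x')^\beta,\qquad\text{and so}\qquad\int_{C_i}G^{\beta-1}|v|\,dx\lesssim\int_{C_i}G^\beta W\,dx .
\]
On a convex set, the $L^1$ Poincar\'e inequality holds with constant half the diameter \cite{AD04}. So $\int_{C_i'}|v|\lesssim\int_{C_i'}\|\nabla w\|\lesssim\Delta_\beta$, and \eqref{eq:hardy} follows.

In case (a) we also have a pointwise bound. There $\|\nabla w\|\lesssim\Lambda(G)$, so $|v|\lesssim\Lambda(\delta/4)\lesssim J$ on $C_i'$. Moreover, $G(x^t)\ge G(x)/2+t\delta$ for $t\le1/2$. Thus \eqref{eq:ray} yields
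\begin{equation}
|v(x)|\lesssim J+\int_{G(x)/2}^\infty\Lambda(s)\,ds\quad\text{for a.e.\ }x .
\label{eq:vpoint}
\end{equation}

\medskip
\textbf{Step 2} (Smoothing the test function). For continuous $g=(g_1,\dots,g_N)$ on $\calX$, define
\[
E(g)=\sum_j\int g_j\,(p_j-\ind_{C_j})\,dx-\sum_{i<j}\frac{c_j-c_i}{\|y_j-y_i\|}\int_{F_{ij}}(g_j-g_i)\,d\calH^{d-1}.
\]
Then $\int f\,d(\pi-\pi^0-\sigma_c)=E(g)$ for $g_j=f(\cdot,y_j)\rho$, and $\|g_j\|_{\calC^\alpha}\lesssim1$ when $f$ is a test function for $\|\cdot\|_\alpha$. Extend such a $g$ to $\R^d$ by composing it with the projection onto $\calX$. For a smooth compactly supported probability density $\zeta$ and $\eta>0$, set
\[
g_j^\eta(x)=\int_{\R^d}g_j\big(x-(G(x)+\eta)x'\big)\zeta(x')\,dx' .
\]
The mollification of $g_j$ at scale $h$ is within $Kh^\alpha$ of $g_j$, and its derivatives in $x$ and in $h$ are at most $Kh^{\alpha-1}$. So $g_j^\eta$ is Lipschitz, with
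\[
|g_j^\eta|\lesssim1,\qquad|g_j^\eta-g_j|\lesssim(G+\eta)^\alpha,\qquad\|\nabla g_j^\eta\|\lesssim G^{\alpha-1}.
\]
Because $G=0$ on every $F_{ij}$, we get $\limsup_{\eta\downarrow0}|E(g-g^\eta)|\lesssim\Delta_\alpha$. Call $g$ \emph{admissible} if each $g_j$ is Lipschitz, $|g_j|\le1$, and $\|\nabla g_j\|\le G^{\alpha-1}$ a.e. We have shown that
\begin{equation}
\|\pi-\pi^0-\sigma_c\|_\alpha\lesssim\Delta_\alpha+\sup_{g\text{ admissible}}|E(g)| .
\label{eq:reduction}
\end{equation}
Testing with functions of $y$ alone gives $\|q^\pi-q-Lc\|\lesssim\|\pi-\pi^0-\sigma_c\|_\alpha$. Since
\[
\nu_\pi=(\pi-\pi^0-\sigma_c)-\calL(q^\pi-q-Lc),
\]
it follows from \eqref{eq:L} that the right-hand side of \eqref{eq:reduction} also bounds $\|\nu_\pi\|_\alpha$. It remains to estimate $E(g)$ for admissible $g$.

\medskip
\textbf{Step 3} (A local estimate). Let $S$ be transversal, and fix $x_S\in\calF_S$ in the interior of $\calX$. Let $\theta:\calX\to[0,1]$ be Lipschitz and vanish on $C_j$ for all $j\notin S$. We show that
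\begin{equation}
|E(\theta g)|\lesssim\frac{\calA(\theta,S)}{\dist(x_S,\partial\calX)},\qquad\calA(\theta,S)\coloneqq\Delta_\alpha+\int\|\nabla\theta\|\,|v|\,dx+\int\theta\sum_{j\notin S}p_j\,dx .
\label{eq:local}
\end{equation}
By affine independence, there is a vector field $\xi$, given by a fixed linear function of $(g_j)_{j\in S}$, such that $\langle\xi,y_j-y_i\rangle=g_j-g_i$ for $i,j\in S$. It satisfies $\|\xi\|\lesssim1$ and $|\dive\xi|\lesssim G^{\alpha-1}$. By \eqref{eq:gradw}, a.e.\ on $C_i$ with $i\in S$,
\[
\sum_jg_j(p_j-\ind_{C_j})=\sum_j(g_j-g_i)p_j=\langle\xi,\nabla w\rangle+O\Big(\sum_{j\notin S}p_j\Big).
\]
Apply the divergence theorem to the Lipschitz field $\theta(w-c_i)\xi$ on each convex body $C_i$ with $i\in S$. By Lemma~\ref{lem:geometry}(ii), the boundary of $C_i$ splits, up to null sets, into $C_i\cap\partial\calX$ and the sets $F_{ij}$. The outer normal on $F_{ij}$ is $(y_j-y_i)/\|y_j-y_i\|$, and $\theta$ vanishes there unless $j\in S$. Since $w$ is continuous, the two contributions of $F_{ij}$ for $i,j\in S$ add up to
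\[
\int_{F_{ij}}\theta\,\frac{(w-c_i)-(w-c_j)}{\|y_j-y_i\|}\,(g_j-g_i)\,d\calH^{d-1}.
\]
This is exactly the term subtracted in $E(\theta g)$. The volume terms are $-\int v\dive(\theta\xi)\,dx$, so \eqref{eq:hardy} gives
\[
|E(\theta g)|\lesssim\calA(\theta,S)+\int_{\partial\calX}\theta|v|\,d\calH^{d-1}.
\]

To bound the boundary integral, apply the divergence theorem to $\theta|w-c_i|(x-x_S)$ on the same cells. This field has no flux through $F_{ij}$, because it is tangent to $F_{ij}$ if $j\in S$ and vanishes there otherwise. On $\partial\calX$, convexity shows that the outer normal component of $x-x_S$ is at least $\dist(x_S,\partial\calX)$. Hence
\[
\dist(x_S,\partial\calX)\int_{\partial\calX}\theta|v|\,d\calH^{d-1}\lesssim\int(1+\|\nabla\theta\|)|v|\,dx+\int\theta\,|\langle x-x_S,\nabla w\rangle|\,dx .
\]
For $x\in C_i$ and $i,j\in S$, we have $\langle x-x_S,y_j-y_i\rangle=-D_j(x)$. So \eqref{eq:gradw} gives
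\[
|\langle x-x_S,\nabla w\rangle|\le\sum_{j\in S}D_jp_j+K\sum_{j\notin S}p_j .
\]
Together with \eqref{eq:hardy} and $\Delta\lesssim\Delta_\alpha$, this proves \eqref{eq:local}.

\medskip
\textbf{Step 4} (Proof of (a)). We use \eqref{eq:local} for pairs only, for which we may take $\dist(x_S,\partial\calX)\ge\delta$. If $N=2$, the choice $\theta=1$ finishes the proof, so let $N\ge3$. Put $\chi(t)=(t-1)_+\wedge1$. For $\eta>0$ and each pair $S$, define
\[
\theta_S=\chi\Big(\frac{\min_{k\notin S}D_k}{D_S\vee\eta}\Big).
\]
This function is Lipschitz and vanishes on $C_k$ for $k\notin S$. Where it is positive, the two indices in $S$ have strictly smaller slack than all others, so $D_S=G$ and $\min_{k\notin S}D_k=H$. It follows that $\sum_S\theta_S=\chi(H/(G\vee\eta))$. With $Z_\eta=\{H\le2(G\vee\eta)\}$ and $\theta_*=1-\sum_S\theta_S$, we have
\[
0\le\theta_*\le\ind_{Z_\eta},\qquad\|\nabla\theta_S\|\lesssim\frac{\ind_{Z_\eta}}{H}\ \text{ a.e.},\qquad\theta_S\sum_{k\notin S}p_k\lesssim\Lambda(H)\ \text{ a.e.}
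\]
Apply \eqref{eq:local} to each $E(\theta_Sg)$, and bound $E(\theta_*g)$ directly from the definition. This gives
\[
|E(g)|\lesssim\Delta_\alpha+\int_{Z_\eta}\Big(\frac{|v|}{H}+\Lambda(G)\Big)dx+\int\Lambda(H)\,dx+\osc(c)\sum_{i<j}\calH^{d-1}\big(F_{ij}\cap\{H\le2\eta\}\big).
\]
By Lemma~\ref{lem:geometry}(ii), $\int H^{-1}dx\lesssim1$, and the last term tends to zero as $\eta\downarrow0$. Also, $Z_\eta$ decreases to $\{H\le2G\}$. Let $\Psi(r)=r^{-1}\int_{r/4}^\infty\Lambda(s)\,ds$, so that $\Lambda(r)\le\Lambda(r/2)\le4\Psi(r)$. Dominated convergence and \eqref{eq:vpoint} yield
\[
|E(g)|\lesssim\Delta_\alpha+J+\int\Psi(H)\,dx .
\]
Since $\Psi$ is nonincreasing and $|\{H\le r\}|\lesssim r^2$, the last integral is at most $K\int_0^\infty r\Psi(r)\,dr=4KJ$. This proves (a).

\medskip
\textbf{Step 5} (Proof of (b)). We first bound $\osc(c)$. For $\{k,l\}\in\calE$, apply \eqref{eq:local} with $S=\{k,l\}$, $\theta=\psi_{kl}$, and the constant function $g=e_l$. Here $\calA(\theta,S)\lesssim\Delta_\alpha$, by \eqref{eq:hardy} and Lemma~\ref{lem:geometry}(i). The facet term of $E(\theta g)$ has size $\asymp|c_k-c_l|$, and its volume term is $O(\sqrt\Delta)$ by \eqref{eq:L1}. Since $\Delta_\alpha\lesssim\sqrt\Delta$ and $\calE$ is connected,
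\begin{equation}
\osc(c)\lesssim\sqrt\Delta .
\label{eq:osc}
\end{equation}

For $0<r\le1/2$, consider the partition of unity
\[
\theta_S=\prod_{j\in S}\big(1-\chi(D_j/r)\big)\prod_{j\notin S}\chi(D_j/r),\qquad\varnothing\ne S\subset[N].
\]
We have $\|\nabla\theta_S\|\lesssim1/r$. Where $\theta_S>0$, we have $D_S<2r$ and $D_j>r$ for all $j\notin S$. So for transversal $S$, \eqref{eq:local} and \eqref{eq:hardy} give $|E(\theta_Sg)|\lesssim_Q\Delta_\alpha+\Delta/r$.

The sum $\theta_*$ of the remaining $\theta_S$ vanishes outside $\{\kappa\le2r\}$. Since $\kappa$ is Lipschitz, the map $(x,t)\mapsto(1-t)x+tx_i$ sends $(F_{ij}\cap\{\kappa\le2r\})\times[0,r]$ into $\{\kappa\le K_0r\}$ for a constant $K_0\ge2$. This map is injective, with Jacobian at least $2^{1-d}\delta$. Hence $\calH^{d-1}(F_{ij}\cap\{\kappa\le2r\})\lesssim V(K_0r)/r$. Using \eqref{eq:osc} and then \eqref{eq:V}, we obtain
\[
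|E(\theta_*g)|\lesssim V(K_0r)+\frac{\sqrt\Delta\,V(K_0r)}{r}\le V(K_0r)+\frac\Delta r+\frac{V(K_0r)^2}{r}\lesssim\frac\Delta r+V(K_0r).
\]
Summing these bounds and taking the infimum over $K_0r\in(0,1]$ proves (b).
\end{proof}

\begin{remark}[Comparison with \cite{ANWS22,Del22,SGK24a,Jeo26}]
These works describe the kernel near a facet by an explicit logistic or Gaussian profile and estimate the dual weights separately. In \cite{SGK24a}, the first-order error cancels because the logistic profile is symmetric. The idea that the marginal constraint removes a first-order shift of the weights is already present in \cite{ANWS22,Del22,Jeo26}. Lemma~\ref{lem:key} uses no profile and no symmetry. The constants $c_i$ take the place of the dual weights, and they are available as soon as $T^\pi$ is a gradient.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:separable}}
For use in Corollary~\ref{cor:clt}, we prove more. Let $\pi$ solve \eqref{eq:ROT} with $q$ replaced by any vector $q^\pi\in\Sigma_N$ with positive entries. Slacks and cells still refer to $q$. We show that
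\begin{align}
[\nu_\pi]_\alpha&\asymp\|\nu_\pi\|_\alpha\asymp\Delta_\alpha,\label{eq:gen1}\\
\Delta_\beta&\asymp\Gamma_\beta(R)+\|q^\pi-q\|^{1+\beta},\qquad\beta\in\{\alpha,1\}.\label{eq:gen2}
\end{align}
The theorem is the case $q^\pi=q$.

\medskip
\textbf{Step 1} (Optimality conditions). Let $z$ be as in \eqref{eq:pointwise}, and put $a_j(t)=R_j'(t)+z_j-z_j^0$ for $0<t<1$. As in \cite{NST09,TSK23}, these nondecreasing functions act as quantile functions. Extend $R_j$ by $\infty$ outside $[0,1]$. Since $R_j$ is finite on $(0,1)$, the constraint $\sum_jp_j=1$ in \eqref{eq:pointwise} has a Lagrange multiplier. So for a.e.\ $x$ there is $\mu\in\R$ with $\mu-D_j(x)\in\partial R_j(p_j(x))+z_j-z_j^0$ for all $j$. By monotonicity of the subdifferential,
\[
p_j(x)>t\ \Longrightarrow\ \mu-D_j(x)\ge a_j(t),\qquad p_j(x)<t\ \Longrightarrow\ \mu-D_j(x)\le a_j(t).
\]
For $0<t<1/2$, set $s_{ij}(t)=a_i(1-t)-a_j(t)$. When $i\ne j$, the inequality $p_j>t$ forces $p_i<1-t$, and $p_i>1-t$ forces $p_j<t$. Therefore, for a.e.\ $x$ and all $0<t<1/2$,
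\begin{align}
p_j(x)>t\ &\Longrightarrow\ D_j(x)-D_i(x)\le s_{ij}(t),\label{eq:kkt1}\\
D_j(x)-D_i(x)<s_{ij}(t)\ &\Longrightarrow\ 1-p_i(x)\ge t.\label{eq:kkt2}
\end{align}
Let $s(t)$ be the maximum of $s_{kl}(t)$ over the edges of $\calE$, taken in both orientations. We have $s_{kl}+s_{lk}\ge s_{kk}$ and $s_{ik}+s_{kj}\ge s_{ij}$, while $\max_ks_{kk}=\gamma_R$. Since $\calE$ is connected,
\begin{equation}
0\le\gamma_R\le2s,\qquad s_{ij}\le Ns\quad(i\ne j).
\label{eq:chain}
\end{equation}

\medskip
\textbf{Step 2} (An envelope controlled by the excess cost). Define
\[
I_\beta=\int_0^{1/2}(s(t)\wedge1)^{1+\beta}\,dt,\qquad M_\beta=\sum_{(k,l)}\int_{C_k}\psi_{kl}\,D_l^\beta\,(1-p_k)\,dP,
\]
where the sum runs over the oriented edges of $\calE$. On $B_{kl}\cap C_k$ we have $D_l=G$, so $M_\beta\lesssim\Delta_\beta$. By \eqref{eq:kkt2},
\[
M_\beta\ge\int_0^{1/2}\sum_{(k,l)}\int_{C_k}\psi_{kl}\,D_l^\beta\,\ind\{D_l<s_{kl}(t)\}\,dP\,dt\gtrsim I_\beta .
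\]
In the other direction, we use $p_j\le2\int_0^{1/2}\ind\{p_j>t\}\,dt$. Together with \eqref{eq:kkt1} and \eqref{eq:chain}, this shows that
\[
\Lambda(r)=2\,\big|\{t\in(0,1/2):(Ns(t))\wedge\bar D\ge r\}\big|
\]
is an envelope of $\pi$. By Fubini's theorem, $\int_0^\infty r^\beta\Lambda(r)\,dr\lesssim I_\beta$. With \eqref{eq:coarea}, we conclude that
\begin{equation}
\Delta_\beta\asymp M_\beta\asymp I_\beta\asymp\int_0^\infty r^\beta\Lambda(r)\,dr .
\label{eq:equiv}
\end{equation}
In particular, $J\lesssim\Delta\lesssim\Delta_\alpha$. Lemma~\ref{lem:key}(a) and \eqref{eq:lower} now give $\|\nu_\pi\|_\alpha\asymp\Delta_\alpha$.

\medskip
\textbf{Step 3} (Lower bound for the map). For $\{k,l\}\in\calE$, consider the field
\[
\varphi=\psi_{kl}\,\sign(\ell_k-\ell_l)\,|\ell_k-\ell_l|^\alpha\,(y_l-y_k).
\]
It satisfies $\|\varphi\|_{\calC^\alpha}\lesssim1$ and vanishes on every $F_{ij}$. So $\int\langle\varphi(x),y\rangle\,d\nu_\pi=\langle\varphi,T^\pi-T^0\rangle_{L^2(P)}$. On $B_{kl}\cap C_k$,
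\[
\langle\varphi,T^\pi-T^0\rangle\ge\|y_l-y_k\|^2\,\psi_{kl}\,D_l^\alpha\,(1-p_k)-K\sum_{j\ne k,l}p_j ,
\]
and the same holds on $B_{kl}\cap C_l$ with $k$ and $l$ exchanged. The integral of the last term over $B_{kl}$ is $O(\Delta)$, because $D_j\ge\delta$ there. Summing over the edges and using \eqref{eq:lower}, we get $M_\alpha\lesssim[\nu_\pi]_\alpha+\Delta\lesssim[\nu_\pi]_\alpha$. By \eqref{eq:equiv}, this completes the proof of \eqref{eq:gen1}.

\medskip
\textbf{Step 4} (Identifying the order). The lower bound in \eqref{eq:gen2} follows from \eqref{eq:chain}, \eqref{eq:equiv}, and \eqref{eq:L1}. For the upper bound, put $b_j=a_j(1/2)$. Then
\begin{equation}
s_{ij}(t)\le b_i-b_j+2\gamma_R(t),\qquad\text{and so}\qquad I_\beta\lesssim\Gamma_\beta(R)+(\osc(b)\wedge1)^{1+\beta}.
\label{eq:sb}
\end{equation}
If $x\in C_i^b$, $j\ne i$, and $p_j(x)>t$, then \eqref{eq:kkt1} and \eqref{eq:sb} place $x$ in the slab
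\[
0\le(\ell_i-b_i)-(\ell_j-b_j)\le2\gamma_R(t),
\]
which has mass $\lesssim\gamma_R(t)\wedge1$. Integrating over $t$ and applying H\"older's inequality, we obtain
\[
\|q^\pi-m(b)\|\lesssim\sum_{i\ne j}\int_{C_i^b}p_j\,dP\lesssim\int_0^{1/2}(\gamma_R(t)\wedge1)\,dt\lesssim\Gamma_\beta(R)^{1/(1+\beta)}.
\]
By Lemma~\ref{lem:geometry}(iii), $\osc(b)\wedge1\lesssim\Gamma_\beta(R)^{1/(1+\beta)}+\|q^\pi-q\|$. Inserting this into \eqref{eq:sb} and using \eqref{eq:equiv} proves \eqref{eq:gen2}. \qed

\subsection{Proof of Theorem~\ref{thm:modulus}}
Let $\calS$ be the family of nontransversal sets $S$ for which $D_S$ has a zero in $\calX$. It is empty exactly when the diagram is simple. For $S\in\calS$, put $V_S(r)=P(D_S\le r)$. The function $D_S$ is convex, so a homothety centered at one of its zeros in $\calX$ gives
\begin{equation}
V_S(ar)\lesssim a^dV_S(r)\quad(a\ge1),\qquad\text{and in particular}\qquad V_S(r)\gtrsim r^d\quad(r\le1).
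\label{eq:doubling}
\end{equation}
If $\calS\ne\varnothing$, then $V(r)\asymp\max_{S\in\calS}V_S(r)$ for all small $r$.

\medskip
\textbf{Step 1} (Parts (ii) and (iii)). If the diagram is simple, then $V(r)=0$ for small $r$, so $\Omega(t)\asymp_Qt$. Lemma~\ref{lem:key}(b) and \eqref{eq:lower} then give $\|\pi-\pi^0\|_\alpha\asymp_Q\Delta_\alpha$. Otherwise, $r^d\lesssim V(r)\lesssim r^2$ for $r\le1$, by \eqref{eq:doubling} and \eqref{eq:V}. The bounds on $\Omega$ follow by optimizing over $r$.

For (iii), take $S\in\calS$ and $i\in S$, and consider the linear map $\Phi_Sx=(\langle x,y_j-y_i\rangle)_{j\in S\setminus\{i\}}$. The vector $(z_j^0-z_i^0)_{j\in S\setminus\{i\}}$ lies in the convex set $\Phi_S\calX$, but not in its interior. Indeed, that interior is empty if the atoms in $S$ are affinely dependent, and otherwise it is the image of the interior of $\calX$. The boundary of a convex set is Lebesgue null. So the weights that give nonsimple diagrams form a null subset of $\{z:\sum_jz_j=0\}$. The map from weights to cell masses is Lipschitz between spaces of dimension $N-1$, so the image of this null set is null.

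\medskip
\textbf{Step 2} (Reduction of part (i)). The upper bound follows from Lemma~\ref{lem:key}(b) and \eqref{eq:L1}. For entropy with $\varepsilon\le1$, we have $\Gamma_\beta(R)\asymp\varepsilon^{1+\beta}$. Taking $\varepsilon$ to be a small multiple of $\sqrt t$ in \eqref{eq:gen1} and \eqref{eq:gen2} gives the lower bound $t^{(1+\alpha)/2}$. It remains to prove the lower bound $\Omega(t)$ when $\calS\ne\varnothing$. By monotonicity of the supremum, we may assume that $t$ is small.

For the rest of this proof, constants may depend on $q$, and we write $\mathsf e(\pi)=\|T^\pi-T^0\|_{\dual}$. We will show that, for each $S\in\calS$ and all small $r$, some solution $\pi$ of a problem \eqref{eq:ROT} satisfies
\begin{equation}
\Delta(\pi)\le K_1rV_S(r),\qquad\mathsf e(\pi)\gtrsim V_S(r),
\label{eq:claim}
\end{equation}
with $K_1$ independent of $r$. To see that this suffices, let $r$ be the largest power of $1/2$ with $K_1rV(r)\le t$. This $r$ tends to zero with $t$. Since $t<2K_1rV(2r)$, \eqref{eq:doubling} gives
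\[
\Omega(t)\le\frac{t}{2r}+V(2r)\lesssim V(2r)\lesssim\max_{S\in\calS}V_S(r).
\]

\medskip
\textbf{Step 3} (Construction). We merge a small amount of mass from the atoms in $S$ at a barycenter, which is a fusion in the sense of \cite{EH92}. Fix $\lambda\in\Sigma_N$, independent of $r$, with support exactly $S$ and with $\bar y\coloneqq\sum_j\lambda_jy_j\notin\calY$. Let $\pi$ solve \eqref{eq:ROT} with the continuous convex regularizer
\[
R(p)=-r\min_{j\in S}\frac{p_j}{\lambda_j},
\]
and write $z=z^0+b$ for the vector in \eqref{eq:pointwise}. Define
\[
h^b=\max_j(\ell_j-b_j)-\sum_j\lambda_j(\ell_j-b_j),\qquad O^b=\{h^b<r\}.
\]
Then $h^0=\sum_j\lambda_jD_j\asymp D_S$ and $|h^b-h^0|\le\osc(b)$. On $C_i^b$, the function $h^b$ is affine with gradient $y_i-\bar y\ne0$.

Every $p\in\Sigma_N$ can be written as $a\lambda+(1-a)p'$ with $a=\min_{j\in S}p_j/\lambda_j$ and $p'\in\Sigma_N$. Inserting this into \eqref{eq:pointwise} shows that, a.e.,
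\begin{equation}
p=\lambda\ \text{ on }O^b,\qquad p=e_i\ \text{ on }C_i^b\setminus O^b .
\label{eq:kernel}
\end{equation}
Hence $\|m(b)-q\|\lesssim P(O^b)$. For distinct $i,j\in S$, the set $O^b$ lies in the slab $|(\ell_i-b_i)-(\ell_j-b_j)|\le Kr$, so $P(O^b)\lesssim r$. For small $r$, Lemma~\ref{lem:geometry}(iii) gives $\osc(b)\lesssim r$. Then \eqref{eq:doubling} yields $P(O^b)\lesssim V_S(r)$ and $P(O^0)\asymp V_S(r)$. We have $R(\lambda)=-r$ and $R(e_i)=0$, so comparing $\pi$ with $\pi^0$ in \eqref{eq:ROT} gives $\Delta(\pi)\le rP(O^b)$. This is the first half of \eqref{eq:claim}.

Let $\bar p$ be the kernel defined by \eqref{eq:kernel} with $b$ replaced by $0$. We claim that
\begin{equation}
\int\|p-\bar p\|\,dx\lesssim\osc(b)\lesssim\mathsf e(\pi).
\label{eq:pbar}
\end{equation}
The two kernels differ only on $\{G\le\osc(b)\}\cup\{|h^0-r|\le\osc(b)\}$, which gives the first inequality. For the second, recall that $S$ has at least three elements, so $h^0\gtrsim1$ on each $B_{kl}$. For small $r$, the ball $B_{kl}$ therefore misses $O^b$ and is covered by $C_k^b\cup C_l^b$. Within this ball, $T^\pi-T^0$ equals one of $\pm(y_l-y_k)$ on a slab of width $|b_k-b_l|/\|y_k-y_l\|$ adjacent to $F_{kl}$, and it vanishes elsewhere. Testing against $\psi_{kl}(y_l-y_k)$ gives $|b_k-b_l|\lesssim\mathsf e(\pi)$, and \eqref{eq:pbar} follows because $\calE$ is connected.

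\medskip
\textbf{Step 4} (The second half of \eqref{eq:claim}). There are two ways in which $S$ can fail to be transversal.

\smallskip
Case (a). Suppose that $(y_j)_{j\in S}$ is affinely dependent. Since $\int p\,dP=q$, \eqref{eq:pbar} gives
\[
\big|\lambda_jP(O^0)-P(O^0\cap C_j)\big|=\Big|\int\bar p_j\,dP-q_j\Big|\lesssim\mathsf e(\pi),\qquad j\in[N].
\]
Fix $\lambda'\ne\lambda$ in $\Sigma_N$ with the same support and the same barycenter, and let $\pi'$ be the coupling built from $\lambda'$. The function $\sum_j(\lambda_j-\lambda_j')\ell_j$ is constant, and it vanishes at a zero of $D_S$. So $\lambda$ and $\lambda'$ define the same set $O^0$. Subtracting the two estimates gives $\|\lambda-\lambda'\|P(O^0)\lesssim\mathsf e(\pi)+\mathsf e(\pi')$. Hence one of $\pi$ and $\pi'$ satisfies \eqref{eq:claim}.

\smallskip
Case (b). Suppose that $(y_j)_{j\in S}$ is affinely independent and $\calF_S$ misses the interior of $\calX$. The barycentric projection of $\bar p$ is $T^0+\nabla(r-h^0)_+$. We test against $\varphi(x)=(x-x_1)/\rho(x)$, where $x_1$ is the point from Lemma~\ref{lem:geometry}(i). By \eqref{eq:pbar} and the divergence theorem,
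\begin{equation}
K\mathsf e(\pi)\ge\int\langle x-x_1,\nabla(r-h^0)_+\rangle\,dx\ge\delta\int_{\partial\calX}(r-h^0)_+\,d\calH^{d-1}-d\cdot r\,|O^0| .
\label{eq:boundary}
\end{equation}
The last term is $O(rV_S(r))$. For $x\in\calX$, we have $\dist(x,\partial\calX)\le\dist(x,\calF_S)\lesssim D_S(x)$, because $|\ell_i-\ell_j|\le D_S$ for $i,j\in S$. Now suppose that $D_S(x)\le ar$, and write $x=(1-s)x'+sx_1$ with $x'\in\partial\calX$ and $s\in[0,1]$. Since $\dist(x,\partial\calX)\ge s\delta$, we get $s\lesssim ar$, and then $h^0(x')\lesssim ar$. Fix $a>0$ so small that these bounds give $s\le r$ and $h^0(x')\le r/2$. By \eqref{eq:doubling} and the formula for the volume of a cone,
\[
V_S(r)\lesssim V_S(ar)\lesssim r\,\calH^{d-1}\big(\partial\calX\cap\{h^0\le r/2\}\big)\le2\int_{\partial\calX}(r-h^0)_+\,d\calH^{d-1}.
\]
For small $r$, \eqref{eq:boundary} now gives $\mathsf e(\pi)\gtrsim V_S(r)$. This proves \eqref{eq:claim} and the theorem. \qed

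\subsection{Proof of Theorem~\ref{thm:envelope}}
Setting $\Lambda(s)=0$ for $s>\bar D$ leaves an envelope, for which $J\lesssim\int_0^\infty s^\alpha\Lambda(s)\,ds$. The result follows from Lemma~\ref{lem:key}(a) and \eqref{eq:coarea}. \qed

\subsection{Proof of Corollary~\ref{cor:minibatch}}
Fix all sample points other than $X_1=x$. The optimal value
\[
u_n(x)=\max_\varsigma\Big\{\langle x,Y_{\varsigma(1)}\rangle+\sum_{i\ge2}\langle X_i,Y_{\varsigma(i)}\rangle\Big\}
\]
is convex and Lipschitz in $x$, and $Y_{\varsigma(1)}\in\partial u_n(x)$ for every optimal $\varsigma$. So the atom matched to $X_1$ is almost surely unique, and exchangeability gives $\bar\pi_n\in\Pi(P,Q)$. Moreover, $T^{\bar\pi_n}=\nabla\E u_n$ a.e., so $\bar\pi_n$ is conservative.

By linear programming duality, each batch admits $b\in\R^N$ such that every point matched to $y_j$ lies in $C_j^b$. Suppose that $X_1=x$ is matched to $y_j$, and let $s=D_j(x)\in(0,\bar D]$. Then $\osc(b)\ge s$. By Lemma~\ref{lem:geometry}(iii), there is a nonempty proper $A\subset[N]$ such that all sample points in $U_A(s/N)$ are matched into $\calY_A=\{y_l:l\in A\}$. Hence
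\[
\sum_{i=2}^n\Big(\ind\{X_i\in U_A(s/N)\}-\ind\{Y_i\in\calY_A\}\Big)\le1 .
\]
For fixed $A$, the summands are i.i.d., lie in $[-1,1]$, and have mean $\gtrsim s$. Hoeffding's inequality and a union bound over $A$ show that $\Lambda(s)=1\wedge Ke^{-ns^2/K}$ is an envelope. Theorem~\ref{thm:envelope} gives $\|\bar\pi_n-\pi^0\|_\alpha\lesssim n^{-(1+\alpha)/2}$.

For the lower bound, let $\Xi=\sum_{i=1}^n(\ind\{X_i\in C_1\}-\ind\{Y_i=y_1\})$. At least $|\Xi|$ of the points $X_i$ are not matched to $T^0(X_i)$, and $\E|\Xi|\ge(\E\Xi^2)^{3/2}/(\E\Xi^4)^{1/2}\gtrsim\sqrt n$. So $\bar\pi_n(Y\ne T^0(X))\gtrsim n^{-1/2}$, and \eqref{eq:L1} gives $\Delta_\alpha(\bar\pi_n)\gtrsim n^{-(1+\alpha)/2}$. Both lower bounds in the corollary now follow from \eqref{eq:lower}. \qed

\subsection{Proof of Corollary~\ref{cor:clt}}
With probability tending to one, all entries of $\hat q_n$ are positive. On that event, \eqref{eq:gen1} and \eqref{eq:gen2} give
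\[
\big\|\hat T_n-T^0-\calL(\hat q_n-q)\big\|_{\dual}\asymp\Gamma_\alpha(R_n)+\|\hat q_n-q\|^{1+\alpha}
\]
with nonrandom constants. The last term is $O_{\mathbb P}(n^{-(1+\alpha)/2})=o_{\mathbb P}(n^{-1/2})$, which proves the equivalence. The weak limit follows from the multinomial central limit theorem, the continuity of $\calL$, and Slutsky's lemma. \qed

\begin{thebibliography}{FZFGC20}

\bibitem[AD04]{AD04}
G.~Acosta and R.~G. Dur\'an. An optimal Poincar\'e inequality in $L^1$ for convex domains. \emph{Proc. Amer. Math. Soc.}, 132:195--202, 2004.

\bibitem[ANWS22]{ANWS22}
J.~M. Altschuler, J.~Niles-Weed, and A.~J. Stromme. Asymptotics for semidiscrete entropic optimal transport. \emph{SIAM J. Math. Anal.}, 54:1718--1741, 2022.

\bibitem[BDN26]{BDN26}
S.~Bo\"it\'e, J.~Delon, and K.~Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.

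\bibitem[Bre91]{Bre91}
Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44:375--417, 1991.

\bibitem[BS88]{BS88}
H.~P. Boas and E.~J. Straube. Integral inequalities of Hardy and Poincar\'e type. \emph{Proc. Amer. Math. Soc.}, 103:172--176, 1988.

\bibitem[BSR18]{BSR18}
M.~Blondel, V.~Seguy, and A.~Rolet. Smooth and sparse optimal transport. In \emph{AISTATS}, 2018.

\bibitem[CGN26]{CGN26}
C.~Cardoso-Perell\'o, A.~Gonz\'alez-Sanz, and M.~Nutz. Sharp asymptotics for regularized optimal transport. arXiv:2607.18191, 2026.

\bibitem[CPT23]{CPT23}
G.~Carlier, P.~Pegon, and L.~Tamanini. Convergence rate of general entropic optimal transport costs. \emph{Calc. Var. Partial Differential Equations}, 62, 2023.

\bibitem[Cut13]{Cut13}
M.~Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. In \emph{NeurIPS}, 2013.

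\bibitem[Del22]{Del22}
A.~Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. In \emph{AISTATS}, 2022.

\bibitem[DNWP24]{DNWP24}
V.~Divol, J.~Niles-Weed, and A.-A. Pooladian. Tight stability bounds for entropic Brenier maps. arXiv:2404.02855, 2024.

\bibitem[EH92]{EH92}
J.~Elton and T.~P. Hill. Fusions of a probability distribution. \emph{Ann. Probab.}, 20:421--454, 1992.

\bibitem[EN22]{EN22}
S.~Eckstein and M.~Nutz. Convergence rates for regularized optimal transport via quantization. arXiv:2208.14391, 2022.

\bibitem[For26]{For26}
W.~Ford. Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574, 2026.

\bibitem[FZFGC20]{FZFGC20}
K.~Fatras, Y.~Zine, R.~Flamary, R.~Gribonval, and N.~Courty. Learning with minibatch Wasserstein: asymptotic and gradient properties. In \emph{AISTATS}, 2020.

\bibitem[Jeo26]{Jeo26}
J.~Jeon. Sharp error asymptotics for expected batch optimal transport plans: the semidiscrete case. arXiv:2612.01230, 2026.

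\bibitem[KMT19]{KMT19}
J.~Kitagawa, Q.~M\'erigot, and B.~Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. \emph{J. Eur. Math. Soc.}, 21:2603--2651, 2019.

\bibitem[LN21]{LN21}
W.~Li and R.~H. Nochetto. Quantitative stability and error estimates for optimal transport plans. \emph{IMA J. Numer. Anal.}, 41:1941--1965, 2021.

\bibitem[NST09]{NST09}
K.~Natarajan, M.~Song, and C.-P. Teo. Persistency model and its applications in choice modeling. \emph{Management Sci.}, 55:453--469, 2009.

\bibitem[PDNW23]{PDNW23}
A.-A. Pooladian, V.~Divol, and J.~Niles-Weed. Minimax estimation of discontinuous optimal transport maps: the semi-discrete case. In \emph{ICML}, 2023.

\bibitem[PNW21]{PNW21}
A.-A. Pooladian and J.~Niles-Weed. Entropic estimation of optimal transport maps. arXiv:2109.12004, 2021.

\bibitem[SGK24a]{SGK24a}
R.~Sadhu, Z.~Goldfeld, and K.~Kato. Approximation rates of entropic maps in semidiscrete optimal transport. arXiv:2411.07947, 2024.

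\bibitem[SGK24b]{SGK24b}
R.~Sadhu, Z.~Goldfeld, and K.~Kato. Stability and statistical inference for semidiscrete optimal transport maps. \emph{Ann. Appl. Probab.}, 34, 2024.

\bibitem[TSK23]{TSK23}
B.~Ta\c{s}kesen, S.~Shafieezadeh-Abadeh, and D.~Kuhn. Semi-discrete optimal transport: hardness, regularization and numerical solution. \emph{Math. Program.}, 199:1033--1106, 2023.

\end{thebibliography}

\end{document}
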